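# SAVING ONE RANDOMIZATION IN MARKOV POLICIES FOR CONSTRAINED DISCOUNTED PROBLEMS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the amount of randomization that optimal Markov policies need in discounted Markov Decision Processes with $M\ge 1$ constraints. Feinberg and Shwartz proved that a feasible problem has an optimal Markov policy which uses at most $M$ randomizations and is nonrandomized stationary from some epoch $N$ onward. For finite models they gave an algorithm that finds one.

We prove that no algorithm can decide whether $M-1$ randomizations suffice for exact optimality of a Markov policy, with or without the requirement of a stationary tail. This holds for a fixed finite model with rational data whose transition probabilities do not depend on the actions. Only the constraint levels vary.

For every sufficiently small rational discount factor, the model can have two states. For every rational discount factor in $(0,1)$, there is a larger model in which only $M$ states offer a choice, each between two actions. There, problems that need no randomization cannot be distinguished algorithmically from problems that need $M$. In both models a fixed $N$ suffices with $M$ randomizations, while with $M-1$ the least $N$ has no computable bound. For one state and a discount factor whose reciprocal is an integer, both questions are decidable.

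*Key words:* Markov decision processes, constraints, randomization, undecidability, target discounted sums.

## 1. Introduction.

This paper concerns finite Markov Decision Processes (MDPs) in which one expected total discounted reward is maximized under $M$ constraints on other such rewards. Optimal policies for these problems may have to randomize. We ask whether the necessary amount of randomization can be determined from the data.

Feinberg and Shwartz (1996) found optimal policies in three classes: $M$-randomized stationary policies, mixtures of $M+1$ stationary policies, and strong $(M,N)$-policies. An $(m,N)$-policy is a Markov policy that randomizes at most $m$ times over all state-time pairs and is nonrandomized stationary from epoch $N$ onward; see Section 2. Section 6 of their paper computes an optimal strong $(M,N)$-policy by increasing $N$ until a linear program reaches the optimal value. Iyer and Hemachandra (2010) refined this algorithm. Mixtures were studied further by Feinberg and Rothblum (2012) and by Dufour and Prieto-Rumeau (2025), who characterized the least size of a mixture.

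The number $M$ cannot be reduced for all problems, but it can for some. In Example 2.2 of Feinberg and Shwartz (1996), which has one state and two actions, nonstationarity replaces randomization altogether at a suitable constraint level. It is therefore natural to look for an algorithm that randomizes only as often as the problem requires. For the first two classes this can be done by solving finitely many linear programs. We show that for the third class it cannot be done, even in models close to that example. Theorem 2.1 uses two states. Theorem 2.2, for $M=1$, keeps the single two-action decision state of the example and adds only states without choices or rewards. In both theorems the actions have no effect on the transitions.

Several lower bounds are known for related questions. Constrained problems over nonrandomized stationary policies are NP-complete; see Feinberg (2000) and Delgrange et al. (2020). Undecidability is known for partially observed models (Madani, Hanks and Condon 2003), for temporal properties of the state distributions of an MDP (Korthikanti et al. 2010), and for nonrandomized strategies in multi-objective stochastic games (Chen et al. 2013). Those reductions use control of the transitions.

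The closest problem to ours is the target discounted-sum problem of Boker, Henzinger and Otop (2015). It asks whether a rational number is a subsum of a geometric series with a rational ratio. It corresponds to an MDP with one state, and it remains open; see Bertrand et al. (2026). Its versions for finite and for eventually periodic sums are decidable. Corollary 5.2 shows that both the unrestricted and the finite version become undecidable when the geometric distribution is replaced by the distribution of a hitting time in a fixed finite Markov chain.

Our proofs start from a two-state chain in which a decision at epoch $t$ has weight $\beta^t-\beta^{2t}$. The decision affects two digits of the total reward, in positions $t$ and $2t$. A single equation can therefore force a policy to read what it wrote earlier, as in a queue. Two classical ideas lie behind the construction. Successor and doubling give an undecidable monadic theory (Robinson 1958, Elgot and Rabin 1966), and a queue can simulate a counter machine (Shepherdson and Sturgis 1963, Minsky 1967).

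Section 2 states the main results. Section 3 encodes computations by subsums of a series. Sections 4 and 5 realize this series in the two models. Section 6 treats models with one state.

## 2. Problem Formulation and Main Results.

Let $\mathbb N_0=\{0,1,\dots\}$. A *rational model* has a finite state space $\mathbf X$, finite action sets $\mathbf A(y)$, an initial state $x$, rational transition probabilities $p(y'|y,a)$, rational rewards $r_0,\dots,r_M$, and a rational discount factor $\beta\in(0,1)$. For a policy $\pi$, put

$$V_m(\pi)=\mathbb E_x^\pi\sum_{t=0}^\infty\beta^t r_m(x_t,a_t),\qquad m=0,\dots,M.$$

Given $c=(c_1,\dots,c_M)$, the problem is to

$$\text{maximize } V_0(\pi)\quad\text{subject to } V_m(\pi)\ge c_m,\quad m=1,\dots,M. \tag{2.1}$$

Optimality always means exact optimality among all policies, including randomized and history-dependent ones.

We use the terminology of Feinberg and Shwartz (1996). A randomized Markov policy is given by distributions $\pi_t(\cdot|y)$. It is *of order $m$* if

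$$\sum_{t=0}^\infty\sum_{y\in\mathbf X}\bigl(|\{a:\pi_t(a|y)>0\}|-1\bigr)\le m. \tag{2.2}$$

We call the left side of (2.2) the number of randomizations. Policies of order $0$ are the nonrandomized Markov policies. An *$(m,N)$-policy* is a policy of order $m$ that agrees with one nonrandomized stationary policy at all epochs $t\ge N$. It is *strong* if the sets $B(y)$ of actions it ever uses satisfy $\sum_y(|B(y)|-1)\le m$.

We say that transitions are *uncontrolled* if $p(y'|y,a)$ does not depend on $a$. In this case, for any randomized Markov policy,

$$V_m(\pi)=\sum_{t=0}^\infty\sum_{y\in\mathbf X}\beta^t\,\mathbb P(x_t=y)\sum_{a}\pi_t(a|y)\,r_m(y,a). \tag{2.3}$$

In the next two theorems, $M\ge1$ is an integer and $S,S'$ are arbitrary disjoint recursively enumerable subsets of $\mathbb N_0$.

**Theorem 2.1.** *There is $\beta_0>0$, depending on $M,S,S'$, with the following property. For every rational $\beta\in(0,\beta_0)$ there are a rational model with two states, uncontrolled transitions and discount factor $\beta$, and a computable sequence $c(n)\in\mathbb Q^M$, such that problem (2.1) with $c=c(n)$ has*

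*(i) an optimal strong $(M,1)$-policy for every $n$;*

*(ii) an optimal $(M-1,N)$-policy for some $N$ if and only if $n\in S$;*

*(iii) an optimal policy of order $M-1$ if and only if $n\notin S'$.*

**Theorem 2.2.** *For every rational $\beta\in(0,1)$ there is a rational model with discount factor $\beta$, uncontrolled transitions and rewards in $\{0,1\}$, in which $M$ states have two actions and all other states have one, with the following property. For some integer $N^*$ and some computable sequence $c(n)\in\mathbb Q^M$, problem (2.1) with $c=c(n)$ has*

*(i) an optimal strong $(M,N^*)$-policy for every $n$;*

*(ii) an optimal $(0,N)$-policy for some $N$ if $n\in S$, and no optimal $(M-1,N)$-policy for any $N$ if $n\notin S$;*

*(iii) an optimal policy of order $0$ if $n\notin S'$, and no optimal policy of order $M-1$ if $n\in S'$.*

In the model of Theorem 2.2 every $(M,N)$-policy is strong. The difficulty therefore remains after the first step of the algorithm of Feinberg and Shwartz, which reduces a model to one with at most $M$ additional actions.

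**Corollary 2.3.** *For every $M\ge1$, the model in either theorem can be chosen so that the following statements hold, with $c\in\mathbb Q^M$ as the only input.*

*(i) It is undecidable whether an optimal $(M-1,N)$-policy exists for some $N$. It is also undecidable whether an optimal policy of order $M-1$ exists.*

*(ii) No computable function of $c$ bounds the least $N$ for which an optimal $(M-1,N)$-policy exists, over those $c$ for which there is such an $N$.*

*(iii) In the model of Theorem 2.2, no algorithm separates the problems that have an optimal $(0,N)$-policy for some $N$ from the feasible problems that have no optimal policy of order $M-1$.*

It may also happen that a randomization can be saved, but only by a policy that no program generates.

**Theorem 2.4.** *For every sufficiently small rational $\beta>0$ there is a rational model with two states, uncontrolled transitions and one constraint with a rational level, in which optimal nonrandomized Markov policies exist but none of them is computable.*

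The number of states in Theorem 2.1 cannot be reduced.

**Proposition 2.5.** *For rational models with one state and with $1/\beta$ an integer, it is decidable, given rational $c$ and $k\in\mathbb N_0$, whether an optimal policy of order $k$ exists, and whether an optimal $(k,N)$-policy exists for some $N$.*

These results concern Markov policies, as does definition (2.2). We make no claim about nonrandomized history-dependent policies in these models, or about approximate optimality. The following example shows the mechanism of the proofs.

**Example 2.6.** Let $\mathbf X=\{1,2\}$, $x=1$, and, for all actions,

$$p(1|1,a)=\beta,\qquad p(2|1,a)=1-\beta,\qquad p(2|2,a)=1. \tag{2.4}$$

Then

$$\beta^t\,\mathbb P(x_t=1)=\beta^{2t},\qquad \beta^t\,\mathbb P(x_t=2)=\beta^t-\beta^{2t}. \tag{2.5}$$

State 1 has one action, with $r_1=0$. State 2 has actions $a\in\{0,1\}$, with $r_1(2,a)=a$. Let $M=1$, $r_0=-r_1$, and $c_1=\beta<1/2$.

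Suppose action 1 is used at the epochs in $E\subseteq\{1,2,\dots\}$. Then

$$V_1-c_1=\sum_{j\ge1}\bigl(\mathbf 1\{j\in E\}-\mathbf 1\{j/2\in E\}-\mathbf 1\{j=1\}\bigr)\beta^j.$$

All coefficients lie in $\{-1,0,1\}$, so the sum vanishes only if each coefficient does. Hence a nonrandomized Markov policy is optimal if and only if $E=\{1,2,4,8,\dots\}$. The randomization can be saved, but not by a policy with a stationary tail.

## 3. Counter Machines and Subsums.

In this section we represent computations by subsums of one series. The main result is Lemma 3.2.

A *counter machine* has registers $1,\dots,d$ with values in $\mathbb N_0$, and finitely many lines, one of which is initial. Each line is *accept*, *reject*, or an instruction of one of two kinds:

- Add one to register $i$ and go to any line in a given nonempty set.
- If register $i$ is positive, subtract one and go to a given line; otherwise go to another given line.

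On input $n$, register 1 initially contains $n$ and the others contain $0$. The machine is *deterministic* if all sets in instructions of the first kind are singletons. Deterministic counter machines compute all partial recursive functions; see Minsky (1967), Chapter 11. Thus there is a deterministic machine that accepts on $S$, rejects on $S'$, and runs forever on all other inputs. We call it the machine for $(S,S')$.

Fix any counter machine. Define the set of *letters*

$$\Sigma=\{\lambda_1,\dots,\lambda_d,\circ,\bullet,\#\}.$$

The letters $\circ$ and $\bullet$ serve as padding. Put $\sigma^*=\circ$ for $\sigma\ne\circ$, and $\circ^*=\bullet$. The set $Q$ of *controls* consists of $\mathrm{acc}$, $\mathrm{rej}$, and the pairs $(\ell,e)$, where $\ell$ is an instruction and $e\in\{0,1\}$. For a line $\ell$, let $[\ell]$ be $\mathrm{acc}$, $\mathrm{rej}$, or $(\ell,0)$, according to its type. Let $q_{\rm in}=[\ell]$ for the initial line $\ell$.

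A *rule* has the form $(q,\sigma)\to(u,v,q')$. Here $q\in Q$, $\sigma\in\Sigma$, $u,v\in\Sigma\cup\{\varepsilon\}$, $q'\in Q\cup\{\varepsilon\}$, and $\varepsilon$ is an empty symbol. For an instruction $\ell$ on register $i$, let $(\alpha,\alpha')=(\circ,\lambda_i)$ if it adds and $(\alpha,\alpha')=(\lambda_i,\circ)$ if it subtracts. The set $\mathcal R$ consists of the rules

$$
\begin{aligned}
((\ell,0),\alpha)&\to(\alpha^*,\alpha',(\ell,1)),\\
((\ell,e),\sigma)&\to(\sigma^*,\sigma,(\ell,e)) &&\text{if }\sigma\ne\#\text{ and }(e,\sigma)\ne(0,\alpha),\\
((\ell,e),\#)&\to(\circ,\#,[\ell']),\\
(\mathrm{acc},\sigma)&\to(\varepsilon,\varepsilon,\mathrm{acc}) &&\text{if }\sigma\ne\#,\\
(\mathrm{acc},\#)&\to(\varepsilon,\varepsilon,\varepsilon).
\end{aligned}\tag{3.1}
$$

In the third line, $\ell'$ ranges over the lines that may follow $\ell$ when the register has been changed ($e=1$) or has not been changed ($e=0$). We call the last rule the *final rule* and denote it by $\rho_*$. No rule starts from $\mathrm{rej}$. We shall use the fact that

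$$u\ne\sigma\quad\text{in every rule.} \tag{3.2}$$

For an input $n$, put $L=n+2$ and

$$w_Lw_{L+1}\cdots w_{2L-1}=\underbrace{\lambda_1\cdots\lambda_1}_{n}\circ\#,$$

with $w_j=\varepsilon$ for all other $j$. A *run* is a finite or infinite sequence of rules $\rho_L,\rho_{L+1},\dots$ obtained as follows. Start with $q_L=q_{\rm in}$ and $s_j=w_j$ for $L\le j<2L$. At epoch $t\ge L$, choose a rule $\rho_t$ of the form $(q_t,s_t)\to(u,v,q')$, and set

$$s_{2t}=u,\qquad s_{2t+1}=v,\qquad q_{t+1}=q'.$$

A run is *complete* if it is infinite or ends with $\rho_*$. The routine proof of the next lemma is in the Appendix.

**Lemma 3.1.** *Complete runs on input $n$ correspond to the computations on input $n$ that accept or are infinite. The control at epoch $2^kL$ gives the line reached after $k$ instructions.*

*(i) If the computation accepts after $k$ instructions, the run ends at $T=2^{k+1}L-1$, and $s_j=\varepsilon$ for $T<j\le2T+1$.*

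*(ii) If the computation is infinite, the run is infinite and reads each of $\circ$ and $\#$ infinitely often.*

We now assign numbers to letters and rules. Let

$$K=|\Sigma|+|Q|,\qquad J=|\mathcal R|+3,\qquad z_0=J^{-K},$$

and fix a rational $z\in(0,z_0)$. Identify the elements of $\Sigma\cup Q$ with the unit vectors of $\mathbb Z^K$, and $\varepsilon$ with the zero vector. Let $g:\mathbb Z^K\to\mathbb Z$ be the linear map that takes the values $1,J,\dots,J^{K-1}$ on the unit vectors, with letters listed before controls. For a rule $\rho$ of the form $(q,\sigma)\to(u,v,q')$, define

$$R(\rho)=g(q)+g(\sigma)-g(u)-z\,g(v)-z^2g(q'),$$

and put

$$\gamma_n=\sum_{j=L}^{2L-1}g(w_j)z^j+g(q_{\rm in})z^{2L}.$$

We have $g(q)-g(u)\ge1$, $g(\sigma)\ge1$, and $zJ^{K-1}<1/J$. Also $L\ge2$. Therefore

$$R(\rho)\ge1,\qquad 0<\gamma_n\le \frac{J^{K-1}z^2}{1-z}<\frac12. \tag{3.3}$$

A *selection* is a family of arbitrary subsets $X_t\subseteq\Sigma$, $t\ge1$, and $Y_t\subseteq\mathcal R$, $t\ge0$. Its *value* is

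$$W=\sum_{t\ge1}(z^t-z^{2t})\sum_{\sigma\in X_t}g(\sigma)+\sum_{t\ge0}z^{2t}\sum_{\rho\in Y_t}R(\rho). \tag{3.4}$$

The selection of a complete run has $X_t=\{s_t\}$ and $Y_t=\{\rho_t\}$ at the epochs of the run, and empty sets at all other epochs.

**Lemma 3.2.** *A selection has value $\gamma_n$ if and only if it is the selection of a complete run on input $n$.*

**Proof.** Let $\hat s_t\in\mathbb Z^K$ be the sum of the letters in $X_t$. Let $\hat q_t,\hat\sigma_t,\hat u_t,\hat v_t,\hat q'_t$ be the sums of the corresponding components of the rules in $Y_t$. Put $\hat s_0=\hat q'_{-1}=0$. Collecting powers of $z$ in the absolutely convergent series gives

$$W-\gamma_n=\sum_{j\ge0}g(E_j)z^j,$$

where

$$
\begin{aligned}
E_{2t}&=(\hat s_{2t}+\hat\sigma_t-\hat s_t-\hat u_t-w_{2t})+(\hat q_t-\hat q'_{t-1}-\mathbf 1\{t=L\}q_{\rm in}),\\
E_{2t+1}&=\hat s_{2t+1}-\hat v_t-w_{2t+1}.
\end{aligned}
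$$

Every coordinate of $E_j$ has absolute value at most $|\mathcal R|+2=J-1$. Hence $E_j\ne0$ implies $1\le|g(E_j)|\le J^K-1$. Since $(J^K-1)z/(1-z)<1$, the first nonzero term of the series exceeds in absolute value the sum of all later terms. Thus $W=\gamma_n$ if and only if all $E_j$ vanish.

Letters and controls occupy different coordinates. So $W=\gamma_n$ if and only if, for all $t\ge0$,

$$\hat q_t=\hat q'_{t-1}+\mathbf 1\{t=L\}q_{\rm in}, \tag{3.5}$$

$$\hat s_{2t}+\hat\sigma_t=\hat s_t+\hat u_t+w_{2t}, \tag{3.6}$$

$$\hat s_{2t+1}=\hat v_t+w_{2t+1}. \tag{3.7}$$

Consider the selection of a complete run. For $t<L$ these equations hold because $Y_t=\emptyset$ and $\hat s_j=w_j$ for $j<2L$. At the epochs of the run they follow from the definition of a run and, in the finite case, from Lemma 3.1(i). After the end of a finite run all their terms vanish. Therefore $W=\gamma_n$.

Conversely, suppose (3.5)–(3.7) hold. The coordinates of $\hat q_t$ sum to $|Y_t|$, so (3.5) gives $Y_t=\emptyset$ for $t<L$. For these $t$, the other equations read $\hat s_{2t}=\hat s_t+w_{2t}$ and $\hat s_{2t+1}=w_{2t+1}$. Since $w_t=0$ for $t<L$, induction gives $\hat s_j=w_j$ for all $j<2L$.

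Let $t\ge L$. Assume that $Y_L,\dots,Y_{t-1}$ are singletons forming a run that has not used $\rho_*$, and that $\hat s_j=s_j$ for $L\le j<2t$. This holds for $t=L$. By (3.5), $Y_t$ consists of exactly one rule, of the form $(q_t,\sigma)\to(u,v,q')$. Equation (3.6) becomes

$$\hat s_{2t}+\sigma=s_t+u.$$

The $\sigma$-coordinate of the left side is positive, and $u\ne\sigma$ by (3.2). Hence $\sigma=s_t$, and the rule continues the run. Now (3.6) and (3.7) give $\hat s_{2t}=u$ and $\hat s_{2t+1}=v$. The assumption thus holds at $t+1$, unless the rule is $\rho_*$.

If $\rho_*$ never occurs, the selection is that of an infinite run. Suppose $\rho_*$ occurs at epoch $T$. Then (3.5) gives $Y_t=\emptyset$ for $t>T$, and Lemma 3.1(i) gives $\hat s_j=0$ for $T<j\le2T+1$. For $t>T$ we have $\hat s_{2t}=\hat s_t$ and $\hat s_{2t+1}=0$. Hence $X_j=\emptyset$ for all $j>T$, and the selection is that of a finite complete run. ∎

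## 4. Models with Two States.

In this section we prove Theorems 2.1 and 2.4. Fix a counter machine, and put

$$\beta_0=\min\{z_0,\,1/(2M+1)\}.$$

For rational $\beta\in(0,\beta_0)$, apply Section 3 with $z=\beta$. Take the chain (2.4), with $x=1$ and

$$\mathbf A(1)=\mathcal R\cup\{o,b_2,\dots,b_M\},\qquad \mathbf A(2)=\Sigma\cup\{o\}.$$

Here $o$ is an idle action, and the actions $b_m$ are absent if $M=1$. Set

$$r_1(1,\rho)=R(\rho),\qquad r_1(2,\sigma)=g(\sigma),\qquad r_m(1,b_m)=1,\quad m=2,\dots,M.$$

All other values of $r_1,\dots,r_M$ are zero, and $r_0=-(r_1+\dots+r_M)$. The constraint levels are $c_1(n)=\gamma_n$ and $c_m(n)=1/(2M)$ for $m\ge2$.

**Lemma 4.1.** *The following statements hold for problem (2.1) with $c=c(n)$.*

*(i) There is an optimal strong $(M,1)$-policy. A policy is optimal if and only if $V_m=c_m(n)$ for $m=1,\dots,M$.*

*(ii) Every complete run on input $n$ yields an optimal policy of order $M-1$. If the run ends at $T$, this is an $(M-1,T+1)$-policy.*

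*(iii) An optimal policy of order $M-1$ does not randomize at epochs $t\ge1$. The rules and letters it uses at those epochs form the selection of a complete run on input $n$.*

**Proof.** (i) At state 1 and epoch 0, choose each $b_m$ with probability $1/(2M)$, choose $\rho_*$ with probability $\gamma_n/R(\rho_*)$, and choose $o$ otherwise. This is possible by (3.3). At all other state-time pairs choose $o$. This strong $(M,1)$-policy meets every constraint with equality. Since $V_0=-(V_1+\dots+V_M)$ for all policies, both statements follow.

(ii) At state 1 and epoch 0, choose each $b_m$ with probability $1/(2M)$ and $o$ otherwise. At each epoch $t$ of the run, choose $\rho_t$ in state 1 and $s_t$ in state 2. Choose $o$ everywhere else. By (2.3) and (2.5), $V_1$ is the value (3.4) of the selection of the run. So $V_1=\gamma_n$ by Lemma 3.2, and the policy is optimal by (i).

(iii) Let $\pi$ be optimal and of order $M-1$. For $m\ge2$,

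$$\sum_{t\ge0}\beta^{2t}\pi_t(b_m|1)=\frac1{2M}>\frac{\beta^2}{1-\beta^2}.$$

Hence $0<\pi_0(b_m|1)\le1/(2M)$. The support of $\pi_0(\cdot|1)$ therefore contains all $M-1$ actions $b_m$, and the remaining actions have total probability greater than $1/2$.

By (2.2), the support contains exactly one further action $a$, and $\pi$ randomizes nowhere else. If $a$ were a rule, then $r_1\ge0$ and (3.3) would give $V_1(\pi)>1/2>\gamma_n$. Thus $a=o$. Consequently $V_1(\pi)$ is the value of the selection formed by the rules and letters used at epochs $t\ge1$. Since $V_1(\pi)=\gamma_n$, Lemma 3.2 applies. ∎

**Proof of Theorem 2.1.** Use the machine for $(S,S')$. Statement (i) follows from Lemma 4.1(i). By Lemma 3.1, a complete run exists if and only if $n\notin S'$. Together with Lemma 4.1, this gives (iii).

If $n\in S$, the complete run is finite, and Lemma 4.1(ii) gives an optimal $(M-1,N)$-policy. Conversely, such a policy determines a complete run and eventually uses a single action at state 1. By Lemma 3.1(ii) the run cannot be infinite. Hence $n\in S$. ∎

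**Proof of Theorem 2.4.** There are disjoint recursively enumerable sets $S,S'$ such that no recursive set contains $S$ and is disjoint from $S'$; see Rogers (1967), Chapter 7. Such sets are called recursively inseparable. We use the standard procedure for guessing a separating set.

Consider a counter machine that chooses bits $\eta_0,\eta_1,\dots$ nondeterministically and stores them. After choosing $\eta_k$, it performs $k$ steps of the enumerations of $S$ and $S'$. It rejects if it finds $j\le k$ with $j\in S$ and $\eta_j=0$, or with $j\in S'$ and $\eta_j=1$. It never accepts. Its infinite computations are those for which $\{j:\eta_j=1\}$ contains $S$ and is disjoint from $S'$. Thus infinite computations exist, and none is computable.

Apply Lemma 4.1 to this machine, with $M=1$ and $n=0$. By (ii), an optimal nonrandomized Markov policy exists. By (iii) and Lemma 3.1, an infinite computation can be read off from any such policy. Therefore no such policy is computable. ∎

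**Remark 4.2.** With three states, Theorems 2.1 and 2.4 hold for every rational $\beta\in(0,1)$. Construct the model above for a rational discount factor $z<\min\{\beta,\beta_0\}$. Multiply its transition probabilities by $z/\beta$, and send the remaining probability to an absorbing state with one action and zero rewards. Under the discount factor $\beta$, the weights of states 1 and 2 are again $z^{2t}$ and $z^t-z^{2t}$.

**Remark 4.3.** For the weighted discounted criteria of Feinberg and Shwartz (1995), one state suffices. Let $M=1$, and regard a pair $(a,a')\in\mathbf A(1)\times\mathbf A(2)$ as a single action. For a sequence of such actions,

$$V_1=\sum_t\beta^t r_1(2,a'_t)+\sum_t\beta^{2t}\bigl(r_1(1,a_t)-r_1(2,a'_t)\bigr).$$

So the existence of a nonrandomized optimal policy is undecidable for one state, one constraint, and the two discount factors $\beta$ and $\beta^2$, when $\beta$ is a sufficiently small rational.

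## 5. Models with M Binary Decision States.

Lemma 3.2 allows arbitrary subsets of letters and rules. We can therefore offer the terms of (3.4) one at a time, to be taken or declined at a single state.

Use the machine for $(S,S')$. Let $D=|\Sigma|+|\mathcal R|$, and number the letters and rules by $i=0,\dots,D-1$. For a given $z$, define $R_i$ and $\mu_i(t)$ as follows:

- If item $i$ is a rule $\rho$, then $R_i=R(\rho)$ and $\mu_i(t)=z^{2t}$.
- If item $i$ is a letter $\sigma$, then $R_i=g(\sigma)$ and $\mu_i(t)=z^t-z^{2t}$.

The value of a selection is the sum of $R_i\mu_i(t)$ over the selected pairs $(t,i)$. Letters at $t=0$ have weight zero and will be ignored.

**Lemma 5.1.** *Let $\beta\in(0,1]$ be rational. There are rational numbers $z\in(0,z_0)$ and $\kappa>0$, and a finite Markov chain with rational transition probabilities and a state $y\ne x_0$ that is visited at most once, such that*

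$$\beta^{Dt+i}\,\mathbb P(x_{Dt+i+1}=y)=\kappa R_i\mu_i(t),\qquad t\ge0,\quad 0\le i<D. \tag{5.1}$$

**Proof.** Choose a rational $\theta\in(0,z_0)$ and put $z=(\beta\theta)^D$. Choose a rational $\kappa>0$ such that $\kappa R_i(\beta\theta)^{-i}\le1/2$ for all $i$. The states are $y$, an absorbing state $\Delta$, and the pairs $(j,i)$ with $j\in\{1,2\}$ and $0\le i<D$. The initial state is $(1,0)$.

For $i<D-1$, the chain moves from $(j,i)$ to $(j,i+1)$ with probability $\theta$. From $(1,D-1)$ it moves to $(1,0)$ with probability $\theta z$ and to $(2,0)$ with probability $\theta(1-z)$. From $(2,D-1)$ it moves to $(2,0)$ with probability $\theta$.

Let $j(i)=1$ if item $i$ is a rule and $j(i)=2$ otherwise. From $(j(i),i)$ the chain moves to $y$ with probability $\kappa R_i(\beta\theta)^{-i}$. All remaining probability, including all probability at $y$, goes to $\Delta$. This defines a Markov chain because $\theta<1/2$.

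At epoch $Dt+i$, the states $(1,i)$ and $(2,i)$ have probabilities $\theta^{Dt+i}z^t$ and $\theta^{Dt+i}(1-z^t)$. Hence

$$\beta^{Dt+i}\,\mathbb P\bigl(x_{Dt+i}=(j(i),i)\bigr)=(\beta\theta)^i\mu_i(t),$$

and (5.1) follows. ∎

**Proof of Theorem 2.2.** Take $M$ copies of this chain. Add a new initial state, from which the process enters the initial state of each copy with probability $1/M$. Let $y_m$ be the state $y$ in copy $m$. Give $y_m$ the actions $0$ and $1$, with the same transitions, and set

$$r_0(y_m,0)=1,\qquad r_m(y_m,1)=1.$$

All other rewards are zero, and all other states have one action. Put $\kappa'=\beta^2\kappa/M$ and $c_m(n)=\kappa'\gamma_n$ for all $m$. By (2.3) and (5.1), a randomized Markov policy satisfies

$$V_m(\pi)=\kappa'\sum_{t\ge0}\sum_{i=0}^{D-1}R_i\mu_i(t)\,\pi_{Dt+i+2}(1|y_m),\qquad m=1,\dots,M. \tag{5.2}$$

Let $i_*$ be the number of $\rho_*$. At each $y_m$, choose action 1 with probability $\gamma_n/R(\rho_*)$ at epoch $i_*+2$, and choose action 0 otherwise. This is a strong $(M,D+2)$-policy that meets all constraints with equality. The sum $V_0+\dots+V_M$ is the same for all policies. Therefore a policy is optimal exactly when it meets all constraints with equality. This proves (i), with $N^*=D+2$.

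Given a complete run, choose action 1 at $y_m$ exactly at the epochs $Dt+i+2$ for which $(t,i)$ belongs to the selection of the run. By (5.2) and Lemma 3.2, this policy of order 0 is optimal. It is a $(0,N)$-policy for some $N$ if the run is finite. This proves the existence statements in (ii) and (iii).

Now let $\pi$ be optimal and of order $M-1$. There is a state $y_m$ at which it never randomizes. By (5.2), its decisions there define a selection of value $\gamma_n$, which is the selection of a complete run. Hence $n\notin S'$.

Suppose in addition that $\pi$ has a stationary tail. Then this selection contains either all items at all large $t$, or no items at all large $t$. The first case is impossible, since a run selects at most one letter at each $t$. So the run is finite, and $n\in S$. ∎

**Proof of Corollary 2.3.** Take $S,S'$ recursively inseparable. Neither set is recursive, so Theorems 2.1 and 2.2 give (i). An algorithm as in (iii), applied to $c(n)$, would separate $S$ from $S'$.

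For (ii), suppose the machine accepts $n$ after $k$ instructions. In either model, an optimal $(M-1,N)$-policy selects $\rho_*$ at some state at an epoch no earlier than $T=2^{k+1}L-1$, and never uses that action at that state afterwards. Hence $N>T>k$. A computable bound on the least $N$ would bound the running time of the machine on $S$, and $S$ would be recursive. ∎

The construction also gives a statement that involves no optimization.

**Corollary 5.2.** *There are a finite Markov chain with rational transition probabilities and a fixed initial state, and a state with hitting time $\tau$, for which the following problem is undecidable: given a rational $c$, is $\mathbb P(\tau\in E)=c$ for some $E\subseteq\mathbb N_0$? The problem is also undecidable if $E$ is required to be finite.*

**Proof.** Take $S,S'$ nonrecursive, and apply Lemma 5.1 with $\beta=1$. Let $\tau$ be the hitting time of $y$, and let $c=\kappa\gamma_n$. By Lemmas 3.1 and 3.2, a suitable $E$ exists if and only if $n\notin S'$, and a finite one exists if and only if $n\in S$. ∎

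## 6. Computation in Models with One State.

In this section we prove Proposition 2.5. The proof uses the familiar automaton for discounted sums in an integer base; see Boker, Henzinger and Otop (2015). We add digit sequences that represent the randomization probabilities.

**Proof of Proposition 2.5.** Let $B=1/\beta$. Linear programming decides feasibility and gives the optimal value $c_0$, which is rational. A policy is optimal if and only if $V_m\ge c_m$ for $m=0,\dots,M$.

A policy of order $k$ can be described by a sequence of actions $(a_t)$ and by triples $(t_i,a'_i,\xi_i)$, $i=1,\dots,k$. The $i$th triple moves probability $\xi_i\beta^{-t_i}$ from $a_{t_i}$ to $a'_i$ at epoch $t_i$. Such data describe an optimal policy exactly when

$$\xi_i\ge0,\qquad\sum_{j:\,t_j=t_i}\xi_j\le\beta^{t_i},\qquad \sum_t\beta^tr_m(a_t)+\sum_{j}\xi_j\bigl(r_m(a'_j)-r_m(a_{t_j})\bigr)\ge c_m \tag{6.1}$$

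for all $i$ and $m$.

Fix the actions $a_{t_i}$ and $a'_i$, and the pattern of equalities among the $t_i$. There are finitely many choices. Encode the remaining data by an infinite word $\omega$ over a finite alphabet. Its $t$th letter contains $a_t$, the indicators $\mathbf 1\{t=t_i\}$, and the $t$th digits of expansions of the $\xi_i$ in base $B$. After denominators are cleared, each inequality in (6.1) has the form

$$\sum_{t\ge0}h(\omega_t)B^{-t}\ge f_0, \tag{6.2}$$

with $h$ integer-valued and $f_0$ an integer.

Put $H=B\max|h|/(B-1)$ and $f_{t+1}=B(f_t-h(\omega_t))$. For every $t$, the left side of (6.2) minus the right side equals

$$B^{-t}\Bigl(\sum_{j\ge0}h(\omega_{t+j})B^{-j}-f_t\Bigr).$$

Hence (6.2) holds if and only if $f_t\le H$ for all $t$. Once $f_t\le-H$, this remains true at all later epochs. The $f_t$ are integers, so a finite automaton checks (6.2).

Büchi automata also check that each indicator equals one exactly once, consistently with the fixed choices, and, if required, that $(a_t)$ is eventually constant. Büchi automata are effectively closed under intersection, and their emptiness problem is decidable; see Büchi (1962). This decides both questions. ∎

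## APPENDIX

**Proof of Lemma 3.1.** Call the word $(s_j:\,2^kL\le j<2^{k+1}L)$ row $k$. Row $k+1$ is written while row $k$ is read. We claim that, after $k$ instructions have been simulated, the following properties hold:

- The control at epoch $2^kL$ is $[\ell]$, where $\ell$ is the current line.
- Row $k$ consists of letters, ends with $\circ\#$, and contains no other $\#$.
- The number of letters $\lambda_i$ in row $k$ equals the content of register $i$.

These properties hold for $k=0$. Suppose they hold for $k$ and that $\ell$ is an instruction. By (3.1), the even positions of row $k+1$ receive padding. The odd positions receive a copy of row $k$ in which the first $\alpha$, if there is one, is replaced by $\alpha'$. The flag $e$ records whether the replacement occurred.

For an addition the replacement always occurs, because row $k$ contains $\circ$. For a subtraction it occurs exactly when the register is positive. The rule that reads $\#$ writes $\circ\#$ and passes to a permitted next line. Every permitted line is available, and the run has no other choice to make. This proves the claim for $k+1$.

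If $\ell$ is *reject*, no rule applies and the run is not complete. If $\ell$ is *accept*, the run reads row $k$, writes only empty symbols, and ends with $\rho_*$ at $T=2^{k+1}L-1$. This gives (i). If neither line is ever reached, the run reads infinitely many rows, each ending with $\circ\#$. This gives (ii). ∎

## References

Bertrand, N., Ghorpade, P., Rajasekaran, S., Rubin, S. and Vardi, M.Y. (2026). The stochastic target discounted-sum problem. arXiv:2609.03670.

Boker, U., Henzinger, T.A. and Otop, J. (2015). The target discounted-sum problem. *Proc. LICS 2015* 750–761.

Büchi, J.R. (1962). On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science* 1–11, Stanford University Press.

Chen, T., Forejt, V., Kwiatkowska, M., Simaitis, A. and Wiltsche, C. (2013). On stochastic games with multiple objectives. *Proc. MFCS 2013* 266–277.

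Delgrange, F., Katoen, J.-P., Quatmann, T. and Randour, M. (2020). Simple strategies in multi-objective MDPs. *Proc. TACAS 2020*; arXiv:1910.11024.

Dufour, F. and Prieto-Rumeau, T. (2025). Absorbing Markov decision processes: geometric properties and sufficiency of finite mixtures of deterministic policies. arXiv:2512.17511.

Elgot, C.C. and Rabin, M.O. (1966). Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. *J. Symbolic Logic* **31** 169–181.

Feinberg, E.A. (2000). Constrained discounted Markov decision processes and Hamiltonian cycles. *Math. Oper. Res.* **25** 130–140.

Feinberg, E.A. and Rothblum, U.G. (2012). Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.* **37** 129–153.

Feinberg, E.A. and Shwartz, A. (1995). Constrained Markov decision models with weighted discounted rewards. *Math. Oper. Res.* **20** 302–320.

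Feinberg, E.A. and Shwartz, A. (1996). Constrained discounted dynamic programming. *Math. Oper. Res.* **21** 922–945.

Iyer, K. and Hemachandra, N. (2010). Sensitivity analysis and optimal ultimately stationary deterministic policies in some constrained discounted cost models. *Math. Methods Oper. Res.* **71** 401–425.

Korthikanti, V.A., Viswanathan, M., Agha, G. and Kwon, Y. (2010). Reasoning about MDPs as transformers of probability distributions. *Proc. QEST 2010* 199–208.

Madani, O., Hanks, S. and Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* **147** 5–34.

Minsky, M.L. (1967). *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs.

Robinson, R.M. (1958). Restricted set-theoretical definitions in arithmetic. *Proc. Amer. Math. Soc.* **9** 238–242.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, New York.

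Shepherdson, J.C. and Sturgis, H.E. (1963). Computability of recursive functions. *J. ACM* **10** 217–255.
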